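# A converse to the certainty equivalence principle for partially observed systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—A certainty equivalent policy feeds a state estimate into the optimal policy of the fully observed system. For linear dynamics and quadratic costs, it is optimal for every sensor that the controller cannot influence. We ask which other systems have this property when the estimator may be any function of the belief. For smooth models, we show that the property requires a symmetry: the cost of mistaking one trajectory for another cannot depend on the controls applied to both. We then solve the symmetry condition. Under reachability and minimality conditions, additive noise forces the dynamics to be linear. If the cost is separable and the control cost has positive curvature, each input is either linear-quadratic or of one other type, which is one-sided and calls for an exponential mean as estimator. In particular, under these conditions, a time-invariant control-affine system with Gaussian noise and unconstrained inputs has the property if and only if it is linear-quadratic. We also give a multiplicative sub-optimality bound for approximately symmetric models.

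## I. Introduction

Controllers usually act on noisy or intermittent measurements. The resulting partially observable Markov decision process (POMDP) can be solved by dynamic programming over beliefs [2], but the problem is computationally hard [3]. A common alternative is to solve the fully observed problem and substitute an estimate for the state.

For linear dynamics and quadratic costs (LQ), this substitution loses nothing. The result goes back to Simon [4] and Theil [5]. It needs neither Gaussian noise nor a linear sensor, only that the information received does not depend on the actions taken.

Bozkurt, Mahajan, Nayyar, and Ouyang [1] define certainty equivalent policies for general POMDPs. They evaluate the optimal policy of the *stochastic* fully observed model at an *arbitrary* estimate, and they bound the loss in terms of the estimation error. These two freedoms suggest that a non-quadratic model might be exactly certainty equivalent once the conditional mean is replaced by a better suited estimator. In this paper, we ask:

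> For which fully observed models is there an estimator that makes the certainty equivalent policy optimal for every sensor that the controller cannot influence?

The control literature on the necessity of certainty equivalence has mainly studied the opposite question. It fixes a linear model with quadratic cost and asks what the information must satisfy [6]–[8], or what is lost when actions affect observations [9], [10]. The risk-sensitive principle of [11] changes the form of the criterion and is outside our setting of expected additive cost.

The closest earlier work we know is in economics. Epstein [12] showed that the effect of future information on a present decision is governed by the curvature, in the belief, of the marginal continuation value. Salanié and Treich [13] turned this into necessary and sufficient conditions on the primitives. Both consider two successive decisions, and the two-decision case of our Theorem 1(a) is close to their results. A static relative of our classification is Savage's characterization of squared error as the translation-invariant loss that elicits the mean [14]. We know of no earlier result that derives linear dynamics and quadratic costs from certainty equivalence, or that classifies the exceptions.

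Our contributions are the following:

- We characterize exact certainty equivalence by a symmetry of the fully observed model. Approximate symmetry gives a multiplicative sub-optimality bound that does not need small estimation errors (Theorem 1).
- For additive noise, we show that the dynamics must be linear (Theorem 2). We classify the possible control costs, policies, and estimators in every state and action dimension (Theorem 3).
- We deduce a converse to the Simon–Theil theorem (Corollary 1), and we show that the exceptional non-quadratic type does occur.

Sec. II gives the model and the results, Sec. III the examples, and Sec. IV the proofs. Sec. V concludes.

*Notation:* Random variables are uppercase and their values lowercase. We write $W_{t:\tau}$ for $(W_t,\dots,W_\tau)$ and $\Delta(\mathcal S)$ for the probability measures on $\mathcal S$. The Jacobian of a map $k$ is $\partial k$. "Quadratic" means a polynomial of degree at most two.

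## II. System model and the main results

Let $\mathcal S\subset\mathbb R^d$ and $\mathcal A\subset\mathbb R^m$ be open and connected. The fully observed model $\mathcal M$ has dynamics
$$S_{t+1}=f_t(S_t,A_t,W_t),\qquad t=1,\dots,T,$$
where the $W_t$ are independent random vectors with supports $\mathcal W_t$. The per-step costs $c_t(s,a)$ and the terminal cost $c_{T+1}(s)$ are nonnegative. Set $V_{T+1}=c_{T+1}$ and
$$Q_t(s,a)=c_t(s,a)+\mathbb E[V_{t+1}(f_t(s,a,W_t))],\qquad V_t(s)=\inf_aQ_t(s,a).$$
Let $\ell_t(s,a)=Q_t(s,a)-V_t(s)$.

**Assumption 1** For each $t\le T$:

1. The map $f_t$ and its derivative in $(s,a)$ are jointly continuous. For each $a$, the map $f_t(\cdot,a,\cdot)\colon\mathcal S\times\mathcal W_t\to\mathcal S$ is onto.
2. The function $Q_t$ is finite and $C^1$, and $Q_t(s,\cdot)$ has a unique minimizer $\pi_t(s)$. The set $\{(s,a):s\in\mathcal K,\ Q_t(s,a)\le M\}$ is compact for every compact $\mathcal K\subset\mathcal S$ and $M<\infty$.
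3. The set $\mathcal A_t:=\pi_t(\mathcal S)$ is open.

It follows that $\pi_t$ is continuous and $\mathcal A_t$ is connected. By the envelope theorem, $V_t$ and $\ell_t$ are $C^1$. No convexity is assumed.

### A. Certainty equivalent policies

An *exogenous sensor starting at time $t$* consists of a random pair $(S_t,Z)$, independent of $W_{t:T}$ and satisfying $\mathbb E[V_t(S_t)]<\infty$, together with observations
$$Y_\tau=o_\tau(S_t,Z,W_{t:\tau-1}),\qquad t\le\tau\le T.$$
Here $Z$ collects the sensor's own randomness, and the $o_\tau$ are measurable. For example, a linear sensor on a linear system becomes exogenous once the known effect of past actions is subtracted from its output. Without some restriction of this kind, certainty equivalence fails even for LQ models [9].

The model and the sensor define a partially observed problem $\mathcal P$. A policy $\mu$ chooses $A_\tau$ as a function of $Y_{t:\tau}$. Let $J(\mu)$ be its expected total cost from time $t$, and put
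$$J^{\mathcal P}=\inf_\mu J(\mu),\qquad J^{\mathcal M}=\mathbb E[V_t(S_t)].$$

Let $b_\tau$ be the conditional law of $S_\tau$ given $Y_{t:\tau}$. Given measurable estimators $\mathcal E_\tau\colon\Delta(\mathcal S)\to\mathcal S$, the certainty equivalent policy $\mu^{\mathcal E}$ is
$$A_\tau=\pi_\tau(\mathcal E_\tau(b_\tau)).$$

**Definition 1** The model $\mathcal M$ has the *certainty equivalence property* (CEP) if there are estimators $\mathcal E_{1:T}$ such that $\mu^{\mathcal E}$ is optimal for every starting time and every exogenous sensor.

**Remark 1** The estimator may be any function of the belief, but it may not depend on which observations will be available later. Without this requirement the question is empty: if each $\pi_\tau$ is onto, every policy has the form $\pi_\tau(\text{function of the history})$.

### B. Certainty equivalence as a symmetry

The cost of acting as if the state were $\hat s$ when it is $s$ is
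$$D_t(s,\hat s):=\ell_t(s,\pi_t(\hat s)).$$
It is nonnegative, and it vanishes exactly when $\pi_t(s)=\pi_t(\hat s)$.

For $t\le\tau$, a *scenario* is a point $\omega=(s,w_{t:\tau-1})$ of $\mathcal S\times\mathcal W_t\times\dots\times\mathcal W_{\tau-1}$. Let $\Phi_{t,\tau}(\mathbf a,\omega)$ be the state at time $\tau$ produced by $\omega$ and the actions $\mathbf a=a_{t:\tau-1}$. Call $\mathbf a$ *admissible* if $a_j\in\mathcal A_j$ for all $j$.

**Definition 2** The *distortion* $\chi\in[1,\infty]$ of $\mathcal M$ is the least constant such that
$$D_\tau\big(\Phi_{t,\tau}(\mathbf a,\omega),\Phi_{t,\tau}(\mathbf a,\omega')\big)\le\chi\,D_\tau\big(\Phi_{t,\tau}(\mathbf a',\omega),\Phi_{t,\tau}(\mathbf a',\omega')\big)\tag{1}$$
for all $t<\tau\le T$, all scenarios $\omega,\omega'$, and all admissible $\mathbf a,\mathbf a'$. We set $\chi=\infty$ if no finite constant works.

Thus $\chi=1$ means that the left side of (1) does not depend on the actions.

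**Theorem 1** *Suppose Assumption 1 holds.*

*(a) If $\mathcal M$ has the CEP, then $\chi=1$.*

*(b) Suppose $\mathcal A_t=\mathcal A$ for all $t$ and $\chi<\infty$. There are measurable estimators*
$$\mathcal E^*_t(b)\in\arg\min_{\hat s}\int D_t(s,\hat s)\,b(ds),$$
*and for every exogenous sensor they satisfy*
$$J(\mu^{\mathcal E^*})-J^{\mathcal M}\le\chi\,\big(J^{\mathcal P}-J^{\mathcal M}\big).\tag{2}$$

*In particular, when every $\pi_t$ is onto, $\mathcal M$ has the CEP if and only if $\chi=1$.*

**Remark 2** The policy $\mu^{\mathcal E^*}$ coincides with the QMDP rule of [15], whose optimality for LQG is noted in [16]. The bounds of [1] are additive and cover all sensors. The bound (2) covers only exogenous sensors, but it is relative to the loss that every policy must incur, however poor the sensor is.

### C. Systems with additive noise

**Assumption 2** For all $t$, we have $\mathcal S=\mathcal W_t=\mathbb R^d$ and $f_t(s,a,w)=F_t(s,a)+w$.

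One can append to any model an arbitrary subsystem that neither responds to the actions nor affects them. A converse therefore needs conditions of the following kind.

**Definition 3** The model is *reachable at time $t\ge2$* if the set
$$\mathcal R_t=\{\Phi_{1,t}(\mathbf a',\omega)-\Phi_{1,t}(\mathbf a,\omega):\ \mathbf a,\mathbf a'\text{ admissible},\ \omega\text{ a scenario}\}$$
spans $\mathbb R^d$. It is *minimal at time $t$* if for all $x\ne x'$ there are $\tau\in\{t,\dots,T\}$, admissible $\mathbf a$, and noise values $\mathbf w$ with
$$\pi_\tau\big(\Phi_{t,\tau}(\mathbf a,(x,\mathbf w))\big)\ne\pi_\tau\big(\Phi_{t,\tau}(\mathbf a,(x',\mathbf w))\big).$$

For LQ models, these conditions are controllability and observability of the state through the optimal gains.

**Theorem 2** *Suppose Assumptions 1 and 2 hold, $\mathcal M$ has the CEP, and $\mathcal M$ is reachable at time $t\le T$.*

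*(a) The function $D_t(s,\hat s)$ depends only on $s-\hat s$.*

*(b) If $t<T$ and $\mathcal M$ is minimal at time $t+1$, there are a matrix $\mathsf A_t$ and a function $\beta_t$ such that $F_t(s,a)=\mathsf A_ts+\beta_t(a)$ for all $s$ and all $a\in\mathcal A_t$.*

We next turn to the costs. A constant term in the dynamics will always be absorbed into the noise.

**Theorem 3** *Suppose Assumptions 1 and 2 hold, $\mathcal M$ has the CEP, and $\mathcal M$ is reachable at time $t\le T$. Suppose also that:*

- *$F_t(s,a)=\mathsf As+\mathsf Ba$, with $\mathsf A$ invertible;*
- *$c_t(s,a)=q(s)+r(a)$, with $r\in C^2(\mathcal A)$ and $\nabla^2r\succ0$;*
- *$g_t(x):=\mathbb E[V_{t+1}(x+W_t)]$ is $C^2$.*

*Then, after an invertible affine change of action coordinates, $\mathcal A=\mathcal A_t=\prod_{j=1}^m\mathcal I_j$. Moreover, there are affine functions $y_1,\dots,y_m$ of the state with linearly independent gradients, and constants $\gamma_j>0$, such that*
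$$r(a)=\text{affine}+\sum_{j}r_j(a_j),\qquad D_t(s,\hat s)=\sum_j\rho_j\big(y_j(s)-y_j(\hat s)\big).$$
*Each coordinate $j$ is of one of two types:*

| | Quadratic type | Exponential type |
|---|---|---|
| $\mathcal I_j$ | $\mathbb R$ | $(0,\infty)$ |
| $r_j(u)$ | $u^2/2$ | $-\gamma_j\log(1-e^{-u})$ |
| $j$-th component of $\pi_t(s)$ | $-y_j(s)$ | $\log(1+e^{-y_j(s)})$ |
| $\rho_j(x)$ | $\gamma_jx^2/2$ | $\gamma_j(e^x-1-x)$ |

**Remark 3** The estimator is also determined. By Lemma 2 below, for every compactly supported belief $b$, the estimate $\hat s=\mathcal E_t(b)$ must satisfy
$$y_j(\hat s)=\int y_j\,db\qquad\text{or}\qquad y_j(\hat s)=\log\int e^{y_j}\,db,$$
according to the type of $j$. The second loss and its Bayes estimator are known in statistics under the name LINEX [17].

**Corollary 1** *Let $\mathcal S=\mathbb R^d$, $\mathcal A=\mathbb R^m$, $T\ge2d$, and*
$$S_{t+1}=F(S_t)+G(S_t)A_t+W_t,\qquad c_t(s,a)=q(s)+r(a),\qquad c_{T+1}=q.$$
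*Let the $W_t$ be i.i.d. nondegenerate Gaussian, and let $r$ be $C^2$ with $\nabla^2r\succ0$. Suppose Assumption 1 holds and that, for some $t_0<T$, the model is reachable at $t_0$ and minimal at $t_0$ and $t_0+1$.*

*Then $\mathcal M$ has the CEP if and only if $F$ is affine, $G$ is constant, and $q$ and $r$ are quadratic.*

## III. Illustrative examples

### A. A non-quadratic model with exact certainty equivalence

*1) System model:* Let $\mathcal S=\mathbb R$, $\mathcal A=(0,\infty)$, and $S_{t+1}=S_t+A_t+W_t$. The noise is i.i.d. and integrable, with $M=\mathbb E[e^{W_t}]<\infty$. Take $c_t=q+r$ and $c_{T+1}=q$, where
$$q(s)=e^s-1-s,\qquad r(a)=-\log(1-e^{-a}).$$
Think of $K_t=e^{S_t}$ as a pollutant stock and of $I_t=(e^{A_t}-1)K_t$ as the emission. Up to terms that do not depend on the policy, the total cost is $\sum_t(K_t-\log I_t)+K_{T+1}$.

*2) Certainty equivalent policy:* Put $P_{T+1}=1$ and $P_t=1+MP_{t+1}$. If $V_{t+1}(s)=P_{t+1}e^s-s+\text{const}$, then substituting $x=MP_{t+1}e^s(e^a-1)$ gives
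$$Q_t(s,a)=P_te^s-s+(x-1-\log x)+\text{const}.$$
The minimum is at $x=1$, so by induction $V_t$ has this form for all $t$. Assumption 1 holds, and
$$\pi_t(s)=\log\Big(1+\frac{e^{-s}}{MP_{t+1}}\Big),\qquad D_t(s,\hat s)=e^{s-\hat s}-1-(s-\hat s).$$

*3) Sub-optimality bound:* Differences of trajectories do not depend on the actions, so $\chi=1$. Hence
$$A_t=\pi_t\big(\log\mathbb E[e^{S_t}\mid Y_{1:t}]\big)$$
is optimal for every exogenous sensor. With a Gaussian belief of mean $m_t$ and variance $\sigma_t^2$, the optimal estimate is $m_t+\sigma_t^2/2$. In the Kalman filtering case, using $m_t$ instead loses exactly $\sum_t\big(e^{\sigma_t^2/2}-1-\sigma_t^2/2\big)$.

### B. Convex costs with bounded curvature ratio

*1) System model:* Let $\mathcal S=\mathcal A=\mathbb R$ and $S_{t+1}=\mathsf aS_t+A_t+W_t$, with $\mathsf a\neq0$ and noise of finite variance. Take $c_t=q+r$ and $c_{T+1}=q$, where $q,r\ge0$ are $C^2$. Assume $q''\in[q_0,\theta q_0]$ and $r''\in[r_0,\theta r_0]$, with $q_0,r_0>0$.

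*2) Certainty equivalent policy:* Write $\pi_t(s)=k(\mathsf as)$ and $g=g_t$. Then
$$-k'=\frac{g''}{r''+g''},\qquad V_t''=q''+\mathsf a^2\frac{r''g''}{r''+g''}.$$
The last fraction is monotone and homogeneous in $(r'',g'')$. Hence $V_t''\in[P_t,\theta P_t]$, where $P_t$ is the Riccati sequence for $(q_0,r_0)$. It follows that $\pi_t$ is a bijection and that $-k'$ varies by at most a factor $\theta^2$. We use the estimator $\mathcal E^*$.

*3) Sub-optimality bound:* With $z=\mathsf as$ and $\hat z=\mathsf a\hat s$, the first-order condition gives
$$D_t(s,\hat s)=\int_{\hat z}^{z}\!\int_y^z g''(x+k(y))\,(-k'(y))\,dx\,dy.$$
So $D_t(s,\hat s)/(s-\hat s)^2$ varies by at most a factor $\theta^3$, and $\chi\le\theta^3$. For every horizon and every exogenous sensor,
$$J(\mu^{\mathcal E^*})-J^{\mathcal P}\le(\theta^3-1)\,(J^{\mathcal P}-J^{\mathcal M}).$$
With i.i.d. nondegenerate Gaussian noise and $T\ge3$, Corollary 1 applies with $t_0=2$. Unless $q$ and $r$ are both quadratic, no estimator removes the gap for all sensors.

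### C. A system on a matrix group

*1) System model:* Let $\mathcal S=\mathcal A$ be the $n\times n$ matrices of positive determinant. Let $S_{t+1}=A_tS_tW_t$, with $W_t$ compactly supported in $\mathcal S$. Take $c_{T+1}=0$ and $c_t(s,a)=\rho(as)$, where $\rho\ge0$ is $C^1$, has compact sublevel sets, and vanishes only at the identity.

*2) Certainty equivalent policy:* Here $V_t=0$, $\pi_t(s)=s^{-1}$, and $D_t(s,\hat s)=\rho(\hat s^{-1}s)$.

*3) Sub-optimality bound:* The actions cancel from $\Phi(\mathbf a,\omega')^{-1}\Phi(\mathbf a,\omega)$, as they do in invariant filtering [18]. So $\chi=1$ and the CEP holds. For $n\ge2$, this is a non-commutative example with non-additive noise.

The same calculation applies to $S_{t+1}=S_t+A_t+W_t$ with cost $\rho(s+a)$. So Theorem 3 needs its hypothesis on the form of the cost.

## IV. Proofs

### A. Preliminaries

We repeatedly use the following consequence of Assumption 1.

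**(C)** Suppose a measure $\nu$ gives mass at least $c>0$ to a compact set $\mathcal K$, and $\int\ell_t(s,\alpha)\,\nu(ds)\le M$. Then $\ell_t(s,\alpha)\le M/c$ for some $s\in\mathcal K$. Hence $\alpha$ lies in a compact set that depends only on $\mathcal K$ and $M/c$. In particular, by uniqueness of the minimizer, $\ell_t(s,\alpha_n)\to0$ implies $\alpha_n\to\pi_t(s)$.

**Lemma 1** *Every policy satisfies*
$$J(\mu)=J^{\mathcal M}+\sum_{\tau=t}^T\mathbb E[\ell_\tau(S_\tau,A_\tau)].\tag{3}$$
*Moreover, with $\Phi=\Phi_{t,\tau}$, every finite measure $\nu$ on scenarios satisfies*
$$\inf_{\alpha\in\mathcal A_\tau}\int\ell_\tau(\Phi(\mathbf a,\omega),\alpha)\,\nu(d\omega)=\inf_{\omega'}\int D_\tau\big(\Phi(\mathbf a,\omega),\Phi(\mathbf a,\omega')\big)\,\nu(d\omega).\tag{4}$$

*Proof.* The standard identity (3) follows by applying
$$\mathbb E[c_\tau(S_\tau,A_\tau)+V_{\tau+1}(S_{\tau+1})]=\mathbb E[V_\tau(S_\tau)+\ell_\tau(S_\tau,A_\tau)]$$
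for $\tau=T,\dots,t$. All terms are nonnegative, so no subtraction is needed. For (4), the map $\Phi(\mathbf a,\cdot)$ is onto $\mathcal S$, so $\pi_\tau(\Phi(\mathbf a,\omega'))$ ranges over $\mathcal A_\tau$. ∎

We call the sum in (3) the *regret*.

**Lemma 2** *Suppose the CEP holds with estimators $\mathcal E$. For every compactly supported $b\in\Delta(\mathcal S)$, the action $\pi_t(\mathcal E_t(b))\in\mathcal A_t$ minimizes $\int\ell_t(s,a)\,b(ds)$ over all $a\in\mathcal A$.*

*Proof.* Start at time $t$ with prior $b$. Use a sensor that is blank at time $t$ and reveals the scenario at every later time. The least regret achievable after a first action $a$ is $\int\ell_t(s,a)\,b(ds)$. The first action of an optimal policy must minimize this quantity. ∎

### B. Proof of Theorem 1

**Part (b).** The function $a\mapsto\int\ell_t(s,a)\,b(ds)$ is lower semicontinuous by Fatou's lemma, and it attains its minimum by (C).

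A Borel function that is lower semicontinuous in a variable ranging over a $\sigma$-compact set, and attains its minimum in that variable, has a Borel minimizer [19]. We apply this to the function above, and also to $s\mapsto|\pi_t(s)-a|$ to obtain a right inverse of $\pi_t$. Composing the two selections gives $\mathcal E_t^*$.

Since the sensor is exogenous, the conditional law $\nu_\tau$ of the scenario given $Y_{t:\tau}$ does not depend on the policy. Given $Y_{t:\tau}$, the past actions $\mathbf a$ of any policy are known. Its conditional regret at time $\tau$ is therefore at least the quantity (4) with $\nu=\nu_\tau$, and equality holds for $\mu^{\mathcal E^*}$. By (1), the right side of (4) changes by at most a factor $\chi$ when $\mathbf a$ changes. Taking expectations and summing in (3) proves (2).

**Part (a).** Let $(\mathrm I_t)$ be the statement that, for all $\tau>t$, the left side of (1) does not depend on the admissible sequence $\mathbf a$. The statement $(\mathrm I_T)$ is vacuous. We assume $(\mathrm I_{t+1})$ and prove $(\mathrm I_t)$.

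Fix $\tau>t$, admissible actions $\bar a_{t+1:\tau-1}$, and scenarios $\omega^i=(s^i,w^i_{t:\tau-1})$ for $i=0,1$. For $t<\sigma\le\tau$, write
$$\Psi_\sigma(a,\omega)=\Phi_{t,\sigma}\big((a,\bar a_{t+1:\sigma-1}),\omega\big).$$

*Step 1: A family of sensors.* Choose compact neighborhoods $\mathcal N^i_j$ of $w^i_j$ in $\mathcal W_j$. Each has positive probability. Choose weights $p_0,p_1>0$ with sum one, a state $s^*$, and $\varepsilon\in(0,1)$.

Let $Z$ take the values $*,0,1$ with probabilities $1-\varepsilon,\ \varepsilon p_0,\ \varepsilon p_1$, and set $S_t=s^Z$. For $t<\sigma\le\tau$, define the decreasing events
$$\mathcal B_\sigma=\{Z\ne *,\ W_j\in\mathcal N_j^Z\text{ for }t\le j<\sigma\}$$
and the measures
$$m_\sigma=\varepsilon^{-1}\,\mathbb P\big((S_t,W_{t:\sigma-1})\in\cdot\,,\ \mathcal B_\sigma\big).$$
These measures are nonzero and compactly supported. They do not depend on $\varepsilon$ or $s^*$.

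For each $K\in\{t,\dots,\tau\}$, define a sensor as follows. It is blank at time $t$. At time $\sigma>t$, it is blank if $\sigma\le K$ and $\mathcal B_\sigma$ occurs, and otherwise it reveals $(S_t,W_{t:\sigma-1})$.

*Step 2: The regret after a first action.* Define
$$U_\varepsilon(a)=(1-\varepsilon)\ell_t(s^*,a)+\varepsilon\sum_ip_i\ell_t(s^i,a),$$
$$\hat\Gamma^K(a,\alpha_{t+1:K})=\sum_{\sigma=t+1}^K\int\ell_\sigma(\Psi_\sigma(a,\omega),\alpha_\sigma)\,m_\sigma(d\omega),\qquad\Gamma^K(a)=\min_\alpha\hat\Gamma^K(a,\alpha),$$
with $\Gamma^t=0$. The function $\hat\Gamma^K$ is $C^1$. By (C), its minimizers $\alpha$ stay in a compact set when $a$ does, so $\Gamma^K$ is continuous.

We claim that the least regret under sensor $K$, after a first action $a\in\mathcal A$, is
$$U_\varepsilon(a)+\varepsilon\,\Gamma^K(a).\tag{5}$$

Once $a$ is fixed, what remains is an exogenous sensor starting at $t+1$, with randomness $(S_t,Z,W_t)$. So $\mu^{\mathcal E}$ is optimal for it. All its beliefs are compactly supported, so by Lemma 2 it minimizes the conditional regret at each time.

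It therefore incurs regret at time $\sigma>t$ only if $\sigma\le K$ and $\mathcal B_\sigma$ occurs. On that event all observations have been blank, so its actions at times $t+1,\dots,\sigma-1$ form a fixed admissible sequence. By Lemma 2, the minima over $\mathcal A$ and $\mathcal A_\sigma$ agree. By (4) with starting time $t+1$, together with $(\mathrm I_{t+1})$, we may replace this sequence by $\bar a_{t+1:\sigma-1}$ without changing the minimum. This proves (5).

*Step 3: Each $\Gamma^K$ is constant on $\mathcal A_t$.* The belief at time $t$ is the same for every $K$. Hence a single action $a_\varepsilon$ minimizes (5) for all $K$.

Taking $K=t$ gives $\nabla U_\varepsilon(a_\varepsilon)=0$ and
$$(1-\varepsilon)\ell_t(s^*,a_\varepsilon)\le U_\varepsilon(\pi_t(s^*))=O(\varepsilon).$$
So $a_\varepsilon\to a^*:=\pi_t(s^*)$ as $\varepsilon\to0$.

Now fix $K>t$, and let $\alpha_\varepsilon$ minimize $\hat\Gamma^K(a_\varepsilon,\cdot)$. Then $a_\varepsilon$ minimizes $U_\varepsilon+\varepsilon\hat\Gamma^K(\cdot,\alpha_\varepsilon)$, so $\nabla_a\hat\Gamma^K(a_\varepsilon,\alpha_\varepsilon)=0$. A limit point $\alpha^*$ of $\alpha_\varepsilon$ minimizes $\hat\Gamma^K(a^*,\cdot)$ and satisfies $\nabla_a\hat\Gamma^K(a^*,\alpha^*)=0$. Therefore
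$$\Gamma^K(a)\le\hat\Gamma^K(a,\alpha^*)=\Gamma^K(a^*)+o(|a-a^*|).$$

Since $s^*$ is arbitrary and $\Gamma^K$ does not depend on it, this holds at every $a^*\in\mathcal A_t$. A continuous function whose upper right Dini derivative is everywhere nonpositive is non-increasing. So $\Gamma^K$ is non-increasing in both directions along every segment in $\mathcal A_t$. As $\mathcal A_t$ is open and connected, $\Gamma^K$ is constant there.

*Step 4: Recovering $D_\tau$.* It follows that
$$\Gamma^\tau(a)-\Gamma^{\tau-1}(a)=\min_\alpha\int\ell_\tau(\Psi_\tau(a,\omega),\alpha)\,m_\tau(d\omega)$$
is constant on $\mathcal A_t$. Given $\delta\in(0,1)$, choose $p_0,p_1$ so that the branches $Z=0$ and $Z=1$ carry the fractions $1-\delta$ and $\delta$ of the mass of $m_\tau$. Normalize $m_\tau$, and shrink the neighborhoods while keeping these fractions. By (C) and uniform continuity on compact sets,
$$\min_\alpha\big[(1-\delta)\ell_\tau(x^0,\alpha)+\delta\,\ell_\tau(x^1,\alpha)\big],\qquad x^i=\Psi_\tau(a,\omega^i),$$
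does not depend on $a\in\mathcal A_t$.

Divide by $\delta$ and let $\delta\to0$. The choice $\alpha=\pi_\tau(x^0)$ bounds the quotient above by $D_\tau(x^1,x^0)$. By (C), the minimizers then tend to $\pi_\tau(x^0)$, so the limit equals $D_\tau(x^1,x^0)$.

Thus $D_\tau(x^1,x^0)$ does not depend on $a\in\mathcal A_t$. By $(\mathrm I_{t+1})$, it does not depend on $\bar a$ either. This proves $(\mathrm I_t)$. ∎

### C. Proof of Theorem 2

The set $\mathcal R_t$ is a union of connected sets that contain $0$, so it is connected. The identity component of a closed subgroup of $\mathbb R^d$ is a linear subspace. Hence, by reachability, the only closed subgroup that contains $\mathcal R_t$ is $\mathbb R^d$.

Let $v=\Phi_{1,t}(\mathbf a',\omega)-\Phi_{1,t}(\mathbf a,\omega)\in\mathcal R_t$. By changing the last noise value in $\omega$, we obtain for each $s$ a scenario $\omega_s$ that leads to $s$ under $\mathbf a$ and to $s+v$ under $\mathbf a'$.

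**Part (a).** Since $\chi=1$, we have $D_t(s+v,\hat s+v)=D_t(s,\hat s)$ for all $s,\hat s$. The vectors $v$ with this property form a closed subgroup, which must be $\mathbb R^d$.

**Part (b).** Fix $a,a'\in\mathcal A_t$, and extend $\omega_s$ by the noise value $w_t=-F_t(s,a)$. Under $(\mathbf a,a)$, the state at time $t+1$ is $0$ for every $s$. Under $(\mathbf a',a')$, it is
$$x(s)=F_t(s+v,a')-F_t(s,a).$$

Extend two such scenarios, indexed by $s$ and $s'$, by common noise values and common admissible actions. In the first case the two trajectories coincide, so $D_\tau=0$ for all $\tau>t$. Since $\chi=1$, we also have $D_\tau=0$ in the second case. Thus $\pi_\tau$ agrees along all common continuations of $x(s)$ and $x(s')$, and minimality gives $x(s)=x(s')$.

Taking $v=0$ shows that $F_t(s,a)=F^0(s)+\beta_t(a)$ on $\mathbb R^d\times\mathcal A_t$, where we may take $F^0(0)=0$. Taking $a'=a$ shows that $F^0(\cdot+v)-F^0$ is constant for each $v\in\mathcal R_t$. The vectors $v$ with this property again form a closed subgroup, so it holds for all $v$. Hence $F^0$ is additive and continuous, and therefore linear. ∎

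### D. Proof of Theorem 3

Use the variable $z=\mathsf As$. Write $g=g_t$ and
$$k(z)=\pi_t(\mathsf A^{-1}z),\qquad X(z)=z+\mathsf Bk(z),\qquad h(z)=\min_a\,[\,r(a)+g(z+\mathsf Ba)\,].$$
After an affine change of action coordinates and a corresponding translation of $g$, we may assume that $k(0)=0$ and $\nabla^2r(0)=I$. By Theorem 2(a), there is a function $\rho\ge0$ with $\rho(0)=0$ such that
$$r(k(\hat z))+g(z+\mathsf Bk(\hat z))-h(z)=\rho(z-\hat z).\tag{6}$$

*Step 1: Smoothness and rank.* Evaluating (6) at $(z+y,z)$ and at $(y,0)$ gives
$$h(y)=h(z+y)+g(y)-g(X(z)+y)+r(0)-r(k(z)).$$
Averaging over $z$ against a smooth, compactly supported density shows that $h$ is $C^2$. Hence $\rho=r(0)+g-h$ is $C^2$.

The first-order condition and the envelope theorem give
$$\nabla r(k(z))=-\mathsf B^\top\nabla g(X(z))=-\mathsf B^\top\nabla h(z).\tag{7}$$
Since $\nabla r$ is a local diffeomorphism and $k$ is continuous, $k$ is $C^1$. Put
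$$N(x)=\nabla^2g(x)\,\mathsf B,\qquad H(x)=\mathsf B^\top N(x),\qquad\Sigma(z)=\nabla^2r(k(z))+H(X(z)).$$
Differentiating (7) gives
$$\Sigma(z)\,\partial k(z)=-N(X(z))^\top.\tag{8}$$
Multiplying on the right by $\mathsf B$ yields $\Sigma\,(I+\partial k\,\mathsf B)=\nabla^2r$, so both factors are invertible. Thus $\partial X=I+\mathsf B\,\partial k$ is invertible. Also $\Sigma\succ0$, because it is an invertible Hessian at a minimum.

The mixed second derivative of (6) gives
$$N(y+X(z))\,\partial k(z)=-\nabla^2\rho(y)=N(y)\,\partial k(0)\qquad\text{for all }y,z.\tag{9}$$
At $y=0$, (8) and (9) give $\partial k^\top\Sigma\,\partial k=\nabla^2\rho(0)$. So $\partial k$ has constant rank. The range of $k$ is open, so the constant rank theorem forces this rank to be $m$. By (8), $N_0:=N(0)$ also has rank $m$. Write $H_0=H(0)$.

*Step 2: The matrix $N$ is an exponential.* Multiply (9) by a right inverse of $\partial k(z)$. For each $x$ in the range of $X$, we obtain an $m\times m$ matrix $E(x)$ with
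$$N(y+x)=N(y)E(x)^\top\qquad\text{for all }y.$$
The set of $x$ that admit such a matrix is closed under addition and contains a neighborhood of $0$. So it is all of $\mathbb R^d$.

Since $N_0$ has rank $m$, the matrix $E(x)$ is unique and continuous in $x$. It satisfies $E(0)=I$ and $E(x+x')=E(x)E(x')$. Hence $E(x)=\exp\Lambda(x)$, where $\Lambda$ is linear and its values commute.

Now $N(x)^\top=E(x)N_0^\top$ is the Jacobian of $\mathsf B^\top\nabla g$. Symmetry of second derivatives gives $\Lambda(x)N_0^\top y=\Lambda(y)N_0^\top x$. In particular, $\Lambda(x)=0$ whenever $N_0^\top x=0$. We may therefore write $\Lambda(x)=L(N_0^\top x)$ with $L$ linear, and
$$L(\xi)\eta=L(\eta)\xi,\qquad L(\xi)H_0=H_0L(\xi)^\top.\tag{10}$$
The second identity holds because $H(x)=E(x)H_0$ is symmetric.

*Step 3: The inputs decouple.* Write $E=E(X(z))$. From (9) at $y=0$ and (8) at $z=0$,
$$E^\top\partial k(z)=\partial k(0)=-(I+H_0)^{-1}N_0^\top.\tag{11}$$
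Comparing with (8) gives $\Sigma(z)=E(I+H_0)E^\top$, that is,
$$\nabla^2r(k(z))=E(I+H_0)E^\top-EH_0.\tag{12}$$

Since $k$ has a $C^1$ local right inverse, (12) shows that $r$ is $C^3$ near $0$. By (11), $N_0^\top\partial X(0)=-\partial k(0)$. Differentiating (12) at $0$ and using (10), we get
$$-\nabla^3r(0)[\xi,\eta,\theta]=\eta^\top L(\xi)(I+H_0)\theta+\theta^\top L(\xi)\eta.$$
The left side and the last term are symmetric in $(\xi,\eta)$. Therefore so is the remaining term, which equals $\eta^\top L\big((I+H_0)\theta\big)\xi$. As $I+H_0$ is invertible, every value of $L$ is a symmetric matrix.

By (10), $H_0$ and the values of $L$ now form a commuting family of symmetric matrices. An orthogonal change of action coordinates diagonalizes them all. The first identity in (10) then gives
$$L(\xi)=\operatorname{diag}(\kappa_j\xi_j),\qquad H_0=\operatorname{diag}(p_j),$$
for real numbers $\kappa_j$ and $p_j$. Let $n_j$ and $\mathsf b_j$ be the columns of $N_0$ and $\mathsf B$. Then $n_i^\top\mathsf b_j=p_j\delta_{ij}$ and
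$$\nabla^2g(x)\,\mathsf b_j=e^{\kappa_jn_j^\top x}\,n_j.\tag{13}$$

If $p_j\le0$, then $g$ is concave along every line in the direction $\mathsf b_j$. Since $g\ge0$, it is constant along those lines, and (13) gives $n_j=0$. This contradicts the rank of $N_0$, so $p_j>0$.

*Step 4: Solving for each input.* Put $\zeta_j=n_j^\top z$ and $\xi_j=n_j^\top X(z)=\zeta_j+p_jk_j$. By (11), the gradient of $k_j$ is parallel to $n_j$. So $k_j$ is a function of $\zeta_j$ alone, and
$$\frac{dk_j}{d\zeta_j}=-\frac{e^{-\kappa_j(\zeta_j+p_jk_j)}}{1+p_j},\qquad k_j(0)=0.\tag{14}$$
By (9), (7), and (13),
$$\nabla^2\rho(y)=\sum_j\frac{e^{\kappa_jn_j^\top y}}{1+p_j}\,n_jn_j^\top,\qquad\frac{\partial r}{\partial a_j}(k(z))=\text{const}-\int_0^{\xi_j}e^{\kappa_jx}\,dx.\tag{15}$$
Also $\rho(0)=0$ and $\nabla\rho(0)=0$. We now drop the index $j$.

If $\kappa=0$, put $y=\zeta/(1+p)$ and $\gamma=1+p$. Then $k=-y=-\xi$, and (15) gives the quadratic column of the table.

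If $\kappa\ne0$, integrating (14) gives $(1+p)e^{\kappa pk}=1+pe^{-\kappa\zeta}$. Introduce the action coordinate $u=\kappa p\,a_j+\log(1+p)$, and put
$$y=\kappa\zeta-\log p,\qquad\gamma=\frac1{\kappa^2(1+p)}.$$
The optimal action is then $u=\log(1+e^{-y})$, and
$$e^{\kappa\xi}=\frac{p}{(1+p)(1-e^{-u})}.$$
So (15) gives $\partial r/\partial u=\text{const}-\gamma/(1-e^{-u})$ and the contribution $\gamma(e^x-1-x)$ to $\rho$, where $x=y(s)-y(\hat s)$. This is the exponential column.

Finally, the $n_j$ are linearly independent, so $\mathcal A_t=\prod_j\mathcal I_j$. The gradient of $r$ is unbounded near every boundary point of this product, so no such point lies in $\mathcal A$. Since $\mathcal A$ is connected, $\mathcal A=\mathcal A_t$. ∎

### E. Proof of Corollary 1

Suppose the model is LQ. Then $\pi_t$ is affine with open range, so it is onto. Also $D_t$ is a quadratic form in $s-\hat s$. Hence $\chi=1$, and Theorem 1 gives the CEP.

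Conversely, suppose the CEP holds.

*Dynamics.* By Theorem 2(b) at $t_0$, we have $F(s)+G(s)a=\mathsf As+\beta(a)$ for $a$ in an open set. So $G$ is a constant matrix $\mathsf B$, and $F$ is affine.

If $\mathsf Av=0$, the states $x$ and $x+v$ have the same optimal action and the same successors. Minimality at $t_0$ then gives $v=0$, so $\mathsf A$ is invertible. Reachability at $t_0$ shows that $(\mathsf A,\mathsf B)$ is controllable. Since the sets $\mathcal A_j$ are open, the model is reachable at every $t\ge d+1$.

*Control cost.* Each $g_t$ is an everywhere finite Gaussian convolution of a nonnegative function, so it is smooth. Theorem 3 therefore applies for $d+1\le t\le T$. Since $\mathcal A=\mathbb R^m$, every coordinate is of quadratic type. So $r$ is quadratic and $\pi_t$ is affine. By (13), $\mathsf B^\top\nabla g_t$ is affine. Consequently $g_t(z+\mathsf Ba)-g_t(z)$ is quadratic in $(z,a)$, and
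$$V_t(s)=q(s)+g_t(\mathsf As)+\text{quadratic}.\tag{16}$$

*State cost.* Define
$$\bar q_0(x)=\mathbb E[q(x+W)],\qquad\bar q_{i+1}(x)=\mathbb E[\bar q_i(\mathsf A(x+W))].$$
Then $\bar q_i(x)=\mathbb E[q(\mathsf A^ix+\Xi_i)]$ for a nondegenerate Gaussian vector $\Xi_i$. Since $T\ge2d$, induction using (16) gives
$$g_{T-i}=\bar q_0+\dots+\bar q_i+\text{quadratic},\qquad 0\le i\le d-1.$$
The $\bar q_i$ are nonnegative, so this also shows that they are finite.

Let $\mathsf b$ lie in the range of $\mathsf B$. Each $g_{T-i}(\cdot+\mathsf b)-g_{T-i}$ is affine, and hence so is each $\bar q_i(\cdot+\mathsf b)-\bar q_i$. Thus the continuous function $q(\cdot+\mathsf A^i\mathsf b)-q$ has an affine Gaussian convolution. By completeness of the Gaussian location family, it is itself affine.

The vectors $v$ for which $q(\cdot+v)-q$ is affine form an additive group. This group contains the ranges of $\mathsf B,\dots,\mathsf A^{d-1}\mathsf B$, so it is $\mathbb R^d$. All third differences of the continuous function $q$ therefore vanish, and $q$ is quadratic. ∎

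## V. Conclusion

Allowing an arbitrary estimator enlarges the class of exactly certainty equivalent models, but in the standard setting it does so only slightly. With additive noise, separable costs, and our non-degeneracy conditions, it adds a single type of one-sided input. For time-invariant Gaussian models with unconstrained inputs it adds nothing: linear dynamics and quadratic costs are necessary as well as sufficient.

The necessity argument differentiates in the action and uses uniqueness of the optimal action. It does not cover finite action spaces, active constraints, or discontinuous optimal policies. It also uses sensors that either stay silent or reveal everything. Whether linear Gaussian sensors alone force the same conclusions remains open.

## References

[1] B. Bozkurt, A. Mahajan, A. Nayyar, and Y. Ouyang, "Sub-optimality bounds for certainty equivalent policies in partially observed systems," arXiv:2602.02814, 2026. Presented by A. Mahajan at the CDC Workshop on Information Decentralization, Dec. 2025.

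[2] K. J. Åström, "Optimal control of Markov processes with incomplete state information," *J. Math. Anal. Appl.*, 1965.

[3] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, 1987.

[4] H. A. Simon, "Dynamic programming under uncertainty with a quadratic criterion function," *Econometrica*, 1956.

[5] H. Theil, "A note on certainty equivalence in dynamic planning," *Econometrica*, 1957.

[6] Y. Bar-Shalom and E. Tse, "Dual effect, certainty equivalence, and separation in stochastic control," *IEEE Trans. Autom. Control*, 1974.

[7] M. S. Derpich and S. Yüksel, "Dual effect, certainty equivalence, and separation revisited: A counterexample and a relaxed characterization for optimality," *IEEE Trans. Autom. Control*, 2023.

[8] Y. Wang, Y. Ju, and H. Hjalmarsson, "Dual effect and certainty equivalence revisited for a linear-Gaussian dual control problem," arXiv:2610.30034, 2026.

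[9] Y. Sattar, S. Choi, Y. Jedra, M. Fazel, and S. Dean, "Sub-optimality of the separation principle for quadratic control from bilinear observations," arXiv:2504.11555, 2025.

[10] L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel, "Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations," arXiv:2610.33412, 2026.

[11] P. Whittle, "Risk-sensitive linear/quadratic/Gaussian control," *Adv. Appl. Probab.*, 1981.

[12] L. G. Epstein, "Decision making and the temporal resolution of uncertainty," *Int. Econ. Rev.*, 1980.

[13] F. Salanié and N. Treich, "Option value and flexibility: A general theorem with applications," Toulouse School of Economics working paper, 2009.

[14] L. J. Savage, "Elicitation of personal probabilities and expectations," *J. Amer. Statist. Assoc.*, 1971.

[15] M. L. Littman, A. R. Cassandra, and L. P. Kaelbling, "Learning policies for partially observable environments: Scaling up," *Proc. ICML*, 1995.

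[16] K. Tan and Z. Xu, "From POMDP theory to deep RL with particle filters," arXiv:2610.27575, 2026.

[17] A. Zellner, "Bayesian estimation and prediction using asymmetric loss functions," *J. Amer. Statist. Assoc.*, 1986.

[18] A. Barrau and S. Bonnabel, "The invariant extended Kalman filter as a stable observer," *IEEE Trans. Autom. Control*, 2017.

[19] L. D. Brown and R. Purves, "Measurable selections of extrema," *Ann. Statist.*, 1973.
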